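# Stability-Preserving Reduction of Networked Lur'e Systems to Logarithmically Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many clusters are needed to approximate an undirected network of $N$ damped scalar Lur'e systems that share one monotone nonlinearity. Suppose the network matrix and the slope are bounded relative to the damping. Then there is a clustering with $\exp(O(\epsilon^{-2}))\log N$ clusters whose reduced network is absolutely stable and reproduces the full state with normalized $\mathcal L_2$-gain error $\epsilon$. One clustering serves all inputs and all such nonlinearities, without a small-gain condition. Conversely, for small $\epsilon$ and large $N$, a single-input diode network can require $\exp(\epsilon^{-2+o(1)})\log N$ clusters, whatever reduced dynamics are used. The order $\log N$ persists, with a worse dependence on $\epsilon$, for arbitrary weights and slopes if the reduced weights are redesigned. It also persists for identical Lipschitz contracting non-scalar subsystems with bounded passive coupling.

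**Keywords:** Lur'e system, model reduction, graph clustering, absolute stability, fundamental limits

## I. Introduction

Graph clustering simplifies a network by replacing each group of nodes with a single node. Unlike most reduction methods, it returns a model of the same physical type as the original. Its value depends on a basic question: does a small and accurate clustering exist? The question is particularly difficult for nonlinear networks, where two nodes may agree for one input and separate when that input is merely rescaled.

For linear networks there is a developed theory, surveyed in [2]. It includes error bounds based on cluster reducibility [3] and almost equitable partitions [4], optimized edge weights [5], and interface-preserving reduction [6]. For Lur'e systems, the balancing methods of [7], [8] reduce the linear part of a system or of each subsystem, rather than the graph. In [9], clustering is shown to preserve the structure of nonlinear networks, with the clusters chosen heuristically. Size-independent approximations are available for dense networks and for message passing on them [10]–[12], through graph limits and regularity lemmas.

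The closest work is that of Dou, Cheng and Scherpen [1]. They cluster scalar Lur'e networks, preserve absolute stability, and bound the error under a small-gain condition. They leave the choice of clusters and non-scalar subsystems open. Their bound is at least $\gamma_H$ times the gain of the linear part, where $\gamma_H$ is the $\mathcal H_\infty$-norm of a system with feedthrough $I-\Pi\Pi^\dagger$. This feedthrough is a nonzero projection as soon as two nodes are merged, so $\gamma_H\ge1$. The bound therefore cannot certify an error smaller than that gain.

In this paper, we show that accurate small clusterings always exist for networks with a common nonlinearity. For a bounded network matrix and slope, small error $\epsilon$, and large $N$, the worst-case number of clusters is
$$\exp\big(\epsilon^{-2+o(1)}\big)\log N .$$
No density, symmetry or community structure is assumed. We then obtain the order $\log N$ for unbounded weights and slopes, and for contracting non-scalar subsystems.

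The dependence on $\epsilon$ parallels the weak regularity lemma [13] and its lower bound [14]. Our upper bound adapts the layer-peeling argument for neural networks in [15] and uses exponential weights [16]. The lower bound uses Barron's Fourier argument for ridge functions [17] and the level-one inequality [18].

Section II formulates the problem, and Section III states the results. Section IV gives an example, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_2$ is the $\mathcal L_2[0,\infty)$-norm. Vector inequalities are entrywise, and $s_+=\max\{s,0\}$. The letter $C$ denotes absolute constants that may change between occurrences.

## II. Preliminaries and Problem Setting

Consider $N\ge2$ subsystems
$$\dot x_i=-a_ix_i-\phi(x_i)+\sum_jw_{ij}(x_j-x_i)+B_iu,$$
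with $a_i>0$, $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$ and $u(t)\in\mathbb R^p$. In compact form,
$$\Sigma:\quad \dot x=-Mx-\Phi(x)+Bu,\qquad M=A+L, \tag{1}$$
where $A=\operatorname{diag}(a_i)$, $L$ is the graph Laplacian, and $\Phi$ applies $\phi$ entrywise. After rescaling time and the input, we assume throughout that
$$a_i\ge1,\qquad \|B\|_F\le1. \tag{2}$$
Errors are thus measured in units of $\|B\|_F/\min_i a_i$.

Let $\mathcal S_\infty$ be the set of continuous nondecreasing functions with $\phi(0)=0$, and let $\mathcal S_\kappa$ consist of its $\kappa$-Lipschitz members. These classes are *scale invariant*: if $(x,u,\phi)$ satisfies (1), then so does $(cx,cu,c\phi(\cdot/c))$ for $c>0$, and the new nonlinearity lies in the same class.

A clustering is a partition of the nodes into $r$ nonempty sets, not necessarily connected. Let $\Pi\in\{0,1\}^{N\times r}$ be its characteristic matrix, and put $\Pi^\dagger=(\Pi^T\Pi)^{-1}\Pi^T$. The orthogonal projection $P=\Pi\Pi^\dagger$ averages over clusters. Since $\Pi^\dagger\Phi(\Pi z)=\Phi(z)$, the reduced model of [1], with a common slope bound, is
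$$\hat\Sigma:\quad \dot z=-\Pi^\dagger M\Pi z-\Phi(z)+\Pi^\dagger Bu,\qquad \hat x=\Pi z. \tag{3}$$
This is a Lur'e network on the quotient graph, with the cluster sizes as node masses.

Given $\epsilon\in(0,1]$, the problem is to find how large $r$ must be so that, from zero initial states,
$$\|x-\hat x\|_2\le\epsilon\|u\|_2\quad\text{for all }u\in\mathcal L_2. \tag{4}$$
Initial states are zero except in statements about stability.

## III. Main Results

We first reduce (4) to a geometric question about reachable states. We then answer that question from above and below.

### A. Absolute Stability and Projection Error

The following is the classical energy argument for Galerkin methods.

**Lemma 1.** For every clustering and every $\phi\in\mathcal S_\infty$, the systems (1) and (3) contract at rate $1$ in the norms $|x|$ and $|\hat x|$. In particular, both are absolutely stable and have $\mathcal L_2$-gain at most $1$. If $\|M\|\le\kappa$ and $\phi\in\mathcal S_\kappa$, then
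$$\|x-\hat x\|_2\le\sqrt{2\kappa}\,\|(I-P)x\|_2. \tag{5}$$

*Proof.* The map $F(x)=Mx+\Phi(x)$ satisfies $(x-y)^T(F(x)-F(y))\ge|x-y|^2$. Moreover, $\dot{\hat x}=-PF(\hat x)+PBu$ and $P\hat x=\hat x$. These facts give well-posedness, contraction and the gain bounds.

Put $d=\hat x-x$ and $q=(I-P)x$. Then $e=d+q$ satisfies $Pe=e$, $e(0)=0$ and $\dot e=-P(F(\hat x)-F(x))$. Hence
$$\int_0^T(d+q)^T\big(F(\hat x)-F(x)\big)\,dt=-\tfrac12|e(T)|^2\le0. \tag{6}$$
Under the additional assumptions, $F(\hat x)-F(x)=S(t)d$ with $S$ symmetric and $I\preceq S\preceq2\kappa I$. The Cauchy–Schwarz inequality in (6) gives $\int d^TSd\le\int q^TSq$, which implies (5). ∎

### B. Upper Bound on the Number of Clusters

Assume $\|M\|\le\kappa$, so that $\kappa\ge1$. We first sort the nodes by the size of the signals they can carry. With $b_i=|B_i|$, define
$$v=(2\kappa+1)(I+2L)^{-1}\operatorname{col}(b_i^2+1/N),\qquad h_i=\sqrt{v_i}.$$
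The matrix $(I+2L)^{-1}$ is doubly stochastic and $L_{ii}\le\kappa$. Therefore
$$v_i\ge b_i^2+1/N,\qquad \sum_iv_i\le6\kappa,\qquad Lv\ge-v/2. \tag{7}$$
Set $\eta=1/(16\kappa)$. The *levels* are the nonempty sets
$$V_\ell=\{i: e^{\ell\eta}\le h_i<e^{(\ell+1)\eta}\},\qquad \ell\in\mathbb Z.$$
By (7), there are $J\le2+8\kappa\log(6\kappa N)$ of them.

Let $\mathcal X$ be the set of states $x(T)$ reached with any $T\ge0$, any $\phi\in\mathcal S_\kappa$, and any input satisfying
$$\int_0^Te^{-(T-s)/4}|u(s)|^2ds\le1. \tag{8}$$
The next lemma limits how differently the nodes of one level can behave, regardless of how many there are.

**Lemma 2.** Let $\xi^1,\dots,\xi^m\in\mathcal X$, let $\lambda$ be a probability vector, and let $g_1,\dots,g_m$ be independent standard Gaussian variables. For every level,
$$\mathbb E\max_{i\in V_\ell}\Big|\sum_k\sqrt{\lambda_k}\,g_k\xi_i^k\Big|\le\omega_\ell, \tag{9}$$
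where $\omega_\ell=C\kappa e^{\ell\eta}$.

Such a bound yields a single clustering that is accurate on the whole set.

**Lemma 3.** Consider any nonempty $\mathcal X\subset\mathbb R^N$ and any partition of the nodes into $J$ sets $V_\ell$. Suppose that (9) holds for all finite families in $\mathcal X$ and all $\lambda$, with numbers $\omega_\ell>0$ satisfying $\sum_\ell|V_\ell|\omega_\ell^2\le\Omega^2$. Then, for $0<\delta\le\Omega$, there is a clustering with
$$r\le J\exp(C\Omega^2/\delta^2),\qquad \sup_{\xi\in\mathcal X}|(I-P)\xi|\le\delta.$$

The lemmas are proved in Appendices A and B.

**Theorem 1.** Assume (2) and $\|M\|\le\kappa$. For every $\epsilon\in(0,1]$ there is a clustering with
$$r\le\exp(C\kappa^4\epsilon^{-2})\log N$$
such that, for every $\phi\in\mathcal S_\kappa$, the reduced network (3) is absolutely stable and satisfies (4).

*Proof.* By (7) and Lemma 2, Lemma 3 applies with $\Omega^2=C\kappa^3$. Take $\delta=\epsilon/\sqrt{8\kappa}$. This gives the bound on $r$.

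For an arbitrary input, let $\rho(T)^2$ be the left side of (8). By scale invariance, $x(T)\in\rho(T)\mathcal X$, so $|(I-P)x(T)|\le\delta\rho(T)$. Since $\|\rho\|_2=2\|u\|_2$, Lemma 1 gives (4). ∎

**Remark 1.** The bound does not depend on the number of inputs. The proof is also constructive. For fixed $\kappa$ and $\epsilon$, the clustering is obtained by a greedy procedure from $N^{O(1)}$ simulated states; see Appendix C.

### C. Lower Bound on the Number of Clusters

Neither the factor $\log N$ nor the exponent $2$ can be improved, even for one input and a known nonlinearity.

**Theorem 2.** For every $\gamma\in(0,2)$ there is $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$ and $N\ge\exp(\epsilon^{-2})$. There is a network (1) satisfying (2), with $p=1$, $\|M\|\le7$ and $\phi(s)=s_+$, such that every clustering with
$$r\le\exp(\epsilon^{-2+\gamma})\log N$$
admits an input for which $\|(I-P)x\|_2>\epsilon\|u\|_2$.

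The proof is in Appendix D. Since $|x-\Pi z|\ge|(I-P)x|$ for all $z$, the theorem applies to every reduced model with $\hat x=\Pi z$, whatever its dynamics.

**Remark 2.** This cost is caused by the nonlinearity. Let $\phi=0$, $p=1$, and fix $\kappa\ge\|M\|$. On the imaginary axis,
$$(sI+M)^{-1}=\sum_{j\ge0}\frac{(\kappa I-M)^j}{(s+\kappa)^{j+1}},$$
and the tail from $j=k$ has norm at most $(1-1/\kappa)^k$. Thus $x$ lies within $\epsilon\|u\|_2$ of a fixed subspace of dimension $k=O(\log(2/\epsilon))$.

Take an orthonormal basis matrix of this subspace. Round its rows of norm below $\epsilon/\sqrt N$ to zero, and round the others with relative precision $\epsilon/\sqrt k$. This uses at most $(C\sqrt k/\epsilon)^k$ values per dyadic shell. By Lemma 1, merging equal rounded rows gives error $O(\epsilon)$ with only $\exp(O(\log^2(2/\epsilon)))\log N$ clusters.

### D. Unbounded Weights and Non-Scalar Subsystems

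If the reduced weights may be chosen freely, as proposed for linear networks in [5], the parameter $\kappa$ can be removed. We use the Yosida approximation [19]:
$$\tilde M=I+\tau^{-1}\Big(I-\big(I+\tau(M-I)\big)^{-1}\Big),\qquad\tau=\epsilon^2/4. \tag{10}$$

**Theorem 3.** Assume only (2), and let $\epsilon\in(0,1]$. Then $\tilde M$ is the sum of an undirected Laplacian and a diagonal matrix with entries at least $1$. There is a clustering with
$$r\le\exp(C\epsilon^{-10})\log N$$
such that, for every $\phi\in\mathcal S_\infty$, the network (3) with $\tilde M$ in place of $M$ is absolutely stable and satisfies (4) relative to the original network (1).

The proof is in Appendix E. The new graph may contain edges absent from the original quotient graph.

Finally, consider subsystems with $x_i\in\mathbb R^n$:
$$\dot x_i=-f(x_i)+D\sum_jw_{ij}(x_j-x_i)+B_iu. \tag{11}$$
Let $\mathcal F_\kappa$ be the set of $\kappa$-Lipschitz maps with $f(0)=0$ and
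$$(y-y')^T(f(y)-f(y'))\ge|y-y'|^2.$$
After changing coordinates and rescaling time, this covers slope-restricted Lur'e subsystems with a quadratic Lyapunov function certifying incremental exponential stability.

**Theorem 4.** Let $\kappa\ge1$, $\|L\|\le\kappa$, $\|D\|\le1$, $D+D^T\succeq0$ and $\sum_i\|B_i\|_F^2\le1$. For every $\epsilon\in(0,1]$ there is a clustering with
$$r\le\exp\big((2/\epsilon)^{c(n,\kappa)}\big)\log N$$
such that, for every $f\in\mathcal F_\kappa$, the projection of (11) by $\Pi\otimes I_n$ is contracting and satisfies (4). The constant $c(n,\kappa)$ depends only on $n$ and $\kappa$.

The proof is in Appendix F.

## IV. Illustrative Example

We show that Theorem 3 fails without the change of weights. Take a path on $N$ nodes with edge weights $N^2$, $A=I$ and $\phi=0$. Let $B$ be a unit eigenvector of $L$ for its smallest positive eigenvalue, $4N^2\sin^2(\pi/2N)\le\pi^2$. The gain from $u$ to $x$ exceeds $1/11$.

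For any clustering, the vector $\hat x(t)$ in (3) has zero mean and at most $r$ distinct values. If $\Delta$ is their range, then $|\hat x|^2\le N\Delta^2/4$. Every gap between consecutive values is crossed by an edge, so
$$\hat x^TL\hat x\ge N^2\Delta^2/r\ge(4N/r)|\hat x|^2 .$$
The reduced gain is therefore at most $r/(4N)$, and the error gain is at least $1/11-r/(4N)$.

To reach error $0.05$, the projection (3) needs more than $N/7$ clusters. With the weights (10), $O(\log N)$ clusters suffice.

## V. Conclusions

For undirected, damped scalar Lur'e networks with a common nonlinearity and bounded network matrix and slope, the worst-case number of clusters is $\exp(\epsilon^{-2+o(1)})\log N$ for small $\epsilon$ and large $N$. Network size is thus a mild obstacle to clustering, while accuracy is a severe one. Our constants are large, so the results describe scaling rather than practical model orders. We do not claim that the dependence on $\epsilon$ in Theorems 3 and 4 is sharp, and the lower bound concerns the full state rather than a few outputs.

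## Appendix

Auxiliary symbols are local to each subsection. We use three standard facts about finite families of centered Gaussian variables.

**(G1) Contraction.** Let $\mathcal T\subset\mathbb R^m$ be finite, let $\psi_k$ be $\kappa$-Lipschitz with $\psi_k(0)=0$, and let $q\ge1$. Then
$$\mathbb E\max_{t\in\mathcal T}\Big|\sum_kg_k\psi_k(t_k)\Big|^q\le2\kappa^q\,\mathbb E\max_{t\in\mathcal T}\Big|\sum_kg_kt_k\Big|^q .$$
This follows from [20, Eq. (4.20)] by conditioning on the $|g_k|$ and applying the convex function $s_+^q$ to each sign.

**(G2) Sudakov minoration** [21, Thm. 7.4.1]. If $K$ jointly Gaussian variables $X_i$ have pairwise $L^2$-distances at least $s$, then $s\sqrt{\log K}\le C\,\mathbb E\max_iX_i$.

**(G3) Sudakov–Fernique** [21, Thm. 7.2.11]. If two Gaussian families satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

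### A. Proof of Lemma 2

By scale invariance and by delaying inputs, write $\sqrt{\lambda_k}\xi^k=x^k(T)$ with a common $T$. Here $x^k$ solves (1) with some $\phi^k\in\mathcal S_\kappa$ and input $u^k$, and
$$\int_0^Te^{-(T-s)/4}\bar u(s)^2ds\le1,\qquad \bar u^2=\sum_k|u^k|^2.$$
The functions $\psi^k(s)=\kappa s-\phi^k(s)$ are $\kappa$-Lipschitz. Define
$$X_i=\sum_kg_kx_i^k,\qquad Y_i=\sum_kg_k\psi^k(x_i^k),\qquad U=\sum_kg_ku^k,$$
$$Z_\ell=\max_{i\in V_\ell}|X_i|/h_i,\qquad W_\ell=\max_{i\in V_\ell}|Y_i|/h_i.$$
With the entrywise nonnegative matrix $K(s)=e^{-(M+\kappa I)s}$, we have
$$X(t)=\int_0^tK(t-s)\,[Y(s)+BU(s)]\,ds. \tag{12}$$

By (2) and (7), both $y=\mathbf1$ and $y=v$ satisfy $My\ge y/2$. Hence $K(s)y\le e^{-(\kappa+1/2)s}y$ for both, and
$$\sum_jK_{ij}(s)\,\tfrac12(1+v_j/v_i)\le e^{-(\kappa+1/2)s}. \tag{13}$$

Put $c_k=\min\{1,2e^{-\eta(|k|-1)}\}$ for $k\in\mathbb Z$. Then $\sum_kc_k\le2e^\eta\coth(\eta/2)\le5/\eta$. For $i\in V_\ell$ and $j\in V_{\ell'}$,
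$$\frac{h_j}{h_i}=\frac{\frac12(1+v_j/v_i)}{\cosh\log(h_j/h_i)}\le c_{\ell-\ell'}\,\tfrac12(1+v_j/v_i). \tag{14}$$
Thus distant levels interact weakly. Since $|B_jU|\le h_j|U|$, equations (12)–(14) give
$$Z_\ell(t)\le\int_0^te^{-(\kappa+1/2)(t-s)}\Big[\max_{\ell'}c_{\ell-\ell'}W_{\ell'}(s)+|U(s)|\Big]ds. \tag{15}$$

Let $q=\eta^{-1}\log(10/\eta)$, write $\langle Z\rangle=(\mathbb E|Z|^q)^{1/q}$, and set $\zeta=\max_\ell\langle Z_\ell\rangle$. Within a level, $h_i$ varies by a factor of at most $e^\eta$. So (G1) gives $\langle W_\ell\rangle\le2^{1/q}\kappa e^\eta\zeta$. Bounding the $q$th power of a maximum by a sum,
$$\Big\langle\max_{\ell'}c_{\ell-\ell'}W_{\ell'}\Big\rangle\le(10/\eta)^{1/q}\kappa e^\eta\zeta=\kappa e^{2\eta}\zeta\le(\kappa+\tfrac14)\zeta.$$
The Gaussian moment bound gives $\langle U\rangle\le\sqrt q\,\bar u$. Minkowski's inequality in (15) now yields
$$\zeta(t)\le\int_0^te^{-(\kappa+1/2)(t-s)}\big[(\kappa+\tfrac14)\zeta(s)+\sqrt q\,\bar u(s)\big]ds.$$
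By the Grönwall and Cauchy–Schwarz inequalities,
$$\zeta(T)\le\sqrt q\int_0^Te^{-(T-s)/4}\bar u(s)\,ds\le2\sqrt q\le C\kappa.$$
This implies (9). ∎

### B. Proof of Lemma 3

Rescale so that $\Omega=1$, and put $\theta=\delta/8$. For $S\subset V_\ell$, define the mass $\mu(S)=|S|\omega_\ell^2$. The total mass is at most $1$. Taking $m=1$ in (9) gives $\xi_i^2\le2\omega_\ell^2$ for $i\in V_\ell$, so $|\xi|\le\sqrt2$ on $\mathcal X$.

Given a partition of $S$, let $E_S(\xi)$ be the sum of the squared deviations of the entries $\xi_i$, $i\in S$, from their cell means. Then $0\le E_S(\xi)\le2\mu(S)$.

*Step 1: accuracy on average.* Fix $S\subset V_\ell$ and a finitely supported distribution $\lambda$ on $\mathcal X$. Equip $S$ with the pseudometric $(\mathbb E_\lambda(\xi_i-\xi_j)^2)^{1/2}$. Greedily choose a maximal $\theta\omega_\ell$-separated set of centers, and assign each node to a nearest center.

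By (9) and (G2), there are at most $K=\exp(C/\theta^2)$ centers. A cell mean gives no larger squared error than the value at the center, so
$$\mathbb E_\lambda E_S(\xi)\le\theta^2\mu(S). \tag{16}$$

*Step 2: a finite test set.* Let $\Theta\subset\mathcal X$ be finite and $5\theta$-separated. Apply Step 1 to each $V_\ell$ with $\lambda$ uniform on $\Theta$. This gives a subspace of dimension at most $JK$ whose mean squared distance from the points of $\Theta$ is at most $\theta^2$.

At least three quarters of these points lie within $2\theta$ of the subspace. Their projections are $\theta$-separated and lie in a ball of radius $\sqrt2$. Comparing volumes gives $\frac34|\Theta|\le(4/\theta)^{JK}$, and hence
$$\log|\Theta|\le R:=JK\log(6/\theta).$$
In particular, a maximal such set exists. Fix any $5\theta$-separated $\Theta\subset\mathcal X$ that is $6\theta$-dense in $\mathcal X$, for example a maximal one.

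*Step 3: accuracy in the worst case.* Put $\rho=\theta^2/R$. Split each $V_\ell$ into blocks of $\max\{1,\lfloor\rho/\omega_\ell^2\rfloor\}$ nodes, allowing one smaller block. Every full block has mass at least $\rho/2$, so there are at most $J+2/\rho$ blocks. Each block $S$ is a singleton or has mass at most $\rho$. In both cases $E_S\le2\rho$.

Process the blocks in any order. Let $\mathcal E(\xi)$ be the sum of $E_S(\xi)$ over the blocks already processed, and put
$$\Psi=\sum_{\xi\in\Theta}e^{\mathcal E(\xi)/(2\rho)}.$$
Partition the next block $S$ by Step 1, using $\lambda(\xi)=e^{\mathcal E(\xi)/(2\rho)}/\Psi$. Since $e^s\le1+2s$ on $[0,1]$, (16) shows that $\Psi$ grows by a factor of at most $1+\theta^2\mu(S)/\rho$.

At the end, $\Psi\le e^{R+\theta^2/\rho}=e^{2R}$. Hence
$$|(I-P)\xi|^2=\mathcal E(\xi)\le4\rho R=4\theta^2\qquad(\xi\in\Theta).$$
By density, $|(I-P)\xi|\le8\theta=\delta$ on $\mathcal X$. Finally, $r\le K(J+2R/\theta^2)\le J\exp(C/\theta^2)$. ∎

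### C. Construction in Remark 1

It suffices to list $N^{O(1)}$ points of $\mathcal X$ that are dense to any prescribed fixed accuracy. A maximal separated subset of that list then serves as $\Theta$ in Appendix B.

Fix a large $T_0$ and a small $\beta>0$. Under (8), $|x(t)|\le e^{(T-t)/8}$. By contraction, discarding the input before $T-T_0$ changes $x(T)$ by at most $e^{-7T_0/8}$. We may thus take $T=T_0$.

Next, project $u$ onto the right singular vectors of $B$ with singular values above $\beta$. There are at most $\beta^{-2}$ of these, and $x(T)$ changes by at most $\beta$.

For two solutions, put $y(t)=\int_0^tB(u-\tilde u)\,ds$. Applying strong monotonicity to $x-\tilde x-y$ gives
$$\sup|x-\tilde x|\le(1+2\kappa)\sup|y|+\sup|\Phi(\tilde x)-\tilde\Phi(\tilde x)|.$$
By the Arzelà–Ascoli theorem, a list of admissible inputs whose length is independent of $N$ and $p$ achieves $\sup|y|\le\beta$.

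Interpolate $\phi$ at $0$ and at $\pm\beta N^{-1/2}(1+\beta)^j$, $j\ge0$, until $|s|\le e^{T_0/8}$ is covered. Round the slopes down to multiples of $\beta$, and extend by constants. There are $N^{O(1)}$ resulting functions in $\mathcal S_\kappa$, and on that interval
$$|\phi(s)-\tilde\phi(s)|\le2\kappa\beta\big(|s|+N^{-1/2}\big).$$
Choosing first $T_0$ and then $\beta$ makes all these errors as small as required, uniformly in $N$. ∎

### D. Proof of Theorem 2

Fix an integer $d\ge12$ with $2d/(d+22)>2-\gamma$. In this subsection, positive constants $c,c_1,c_2,c_3$ and the constants in $O(\cdot)$ depend only on $d$. For a large integer $m$, put
$$\lambda=m^{-4},\qquad \mathcal H=\{-1,-1+\tfrac1m,\dots,1\}^d,\qquad H=|\mathcal H|=(2m+1)^d.$$
Note that $1/H\le\lambda^3$.

*Step 1: a three-layer network.* Each layer has $n_0$ nodes, where $n_0$ is a multiple of $dH2^H$. The nodes of the three layers carry, in equal numbers, the labels
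$$s\in\{1,\dots,d\},\qquad \nu\in\mathcal H,\qquad \sigma\in\{-1,1\}^{\mathcal H},$$
respectively. Join each $s$-node to each $\nu$-node with weight $(1+\lambda\nu_s)/n_0$. Join each $\nu$-node to each $\sigma$-node with weight $(1+\sigma_\nu/2)/n_0$. The weighted degrees in the three layers are at most $1$, $3$ and $3/2$.

Choose $A$ so that $M_{ii}=\alpha_s:=4+s/d$ at $s$-nodes and $M_{ii}=4$ elsewhere. Then $a_i\ge1$ and $\|M\|\le7$. For now, let the input enter each middle node with gain $1$.

Nodes with equal labels have equal states. Writing $\mathbb E_s,\mathbb E_\nu,\mathbb E_\sigma$ for uniform averages, these states satisfy
$$\begin{aligned}
\dot q_s&=-\alpha_sq_s-\phi(q_s)+\mathbb E_\nu(1+\lambda\nu_s)x_\nu,\\
\dot x_\nu&=-4x_\nu-\phi(x_\nu)+\mathbb E_s(1+\lambda\nu_s)q_s+\mathbb E_\sigma(1+\tfrac{\sigma_\nu}2)y_\sigma+u,\\
\dot y_\sigma&=-4y_\sigma-\phi(y_\sigma)+\mathbb E_\nu(1+\tfrac{\sigma_\nu}2)x_\nu .
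\end{aligned} \tag{17}$$

*Step 2: inputs that switch on the diodes briefly.* Let $(R_\alpha f)(t)=\int_0^te^{-\alpha(t-t')}f(t')\,dt'$. To a signal $f$, associate $\xi_s=d^{-1}R_4R_{\alpha_s}f$. The corresponding kernels $(e^{-4t}-e^{-\alpha_st})/s$ are linearly independent on every interval. Hence there are smooth $\chi_1,\dots,\chi_d$, supported in $(1,2)$, such that $f=\chi_s$ makes $\xi(3)$ the $s$th unit vector.

On $[0,5]$, put $f_0(t)=-\min\{t,1,|t-3|\}$, and let $\theta^0$ be its associated vector $\xi(3)$. Fix $\varrho>0$ with $\varrho\sum_s\sup|\chi_s|\le1/4$, and set $\bar b=\sum_s|\theta_s^0|+d\varrho$. For $\vartheta\in[0,\varrho]^d$ and $|b|\le\bar b$, define
$$f=f_0+\sum_s\vartheta_s\chi_s-\lambda b\min\{1,(t-1)_+\},\qquad\theta=\theta^0+\vartheta.$$
Then $\xi(3)=\theta+O(\lambda)$ and $|\nu^T\theta|\le\bar b$. Apply the input
$$u=\dot f+4f-\mathbb E_sR_{\alpha_s}f-R_4f$$
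on $[0,5]$, and zero afterwards. It satisfies $\|u\|_2=O(1)$.

On $[0,5]$, we compare the solution with
$$q_s^0=R_{\alpha_s}f,\qquad x_\nu^0=f+\lambda\nu^T\xi,\qquad y_\sigma^0=R_4\mathbb E_\nu(1+\tfrac{\sigma_\nu}2)x_\nu^0.$$
For large $m$, we have $x_\nu^0\le-t/2$ on $[0,1]$, and
$$x_\nu^0\le-\tfrac12\min\{1,|t-3|\}+O(\lambda)\quad\text{on }[1,5].$$
The same bounds hold for $f$. Consequently, $q_s^0$ and $y_\sigma^0$ are nonpositive on $[0,1]$ and at most $-c$ on $[1,5]$. Also, $\int_0^5\max_\nu\phi(x_\nu^0)\,dt=O(\lambda^2)$.

Substitution into (17) leaves the three residuals
$$\lambda^2(\mathbb E_\nu\nu_s^2)\xi_s,\qquad \frac{R_4x_\nu^0}{4H}-\phi(x_\nu^0),\qquad0.$$
The right side of (17) is $O(1)$-Lipschitz in the maximum norm. By Grönwall's inequality, the true solution is therefore within $O(\lambda^2)$ of $(q^0,x^0,y^0)$.

On $[0,1]$ we have $u<0$. Since $e^{-Mt}$ is entrywise nonnegative and $\phi$ vanishes on $(-\infty,0]$, all true states are nonpositive there. It follows that $y_\sigma\le0$ on all of $[0,5]$, and
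$$-c_2\le y_\sigma(t)\le-c_1\qquad(4\le t\le5). \tag{18}$$
Moreover, $x_\nu$ can be positive only when $|t-3|=O(\lambda)$. In that window,
$$x_\nu(t)=-|t-3|+\lambda(\nu^T\theta-b)+O(\lambda^2).$$
Integrating the positive part gives
$$\int_0^5\phi(x_\nu)\,dt=\lambda^2\psi_\nu+O(\lambda^3),\qquad\psi_\nu:=(\nu^T\theta-b)_+^2.$$

Put $z_\nu=R_4x_\nu$. Since $\phi(y_\sigma)=0$, we have exactly
$$y_\sigma=\mathbb E_\nu z_\nu+\frac1{2H}\sum_\nu\sigma_\nu z_\nu. \tag{19}$$
The coupling and input terms in the second line of (17) are therefore affine in $\nu$, apart from $z_\nu/(4H)=O(\lambda^3)$. Applying $R_4R_4$ shows that, for $t\in[4,5]$,
$$z_\nu(t)=(\text{affine function of }\nu)-\lambda^2(t-3)e^{-4(t-3)}\psi_\nu+O(\lambda^3). \tag{20}$$

*Step 3: the vector $z(t)$ is far from small subspaces.* Choose $\vartheta$ and $b$ independently and uniformly, and let $\mathbb E$ denote the resulting expectation. Let $\mathcal W\subset\mathbb R^{\mathcal H}$ have dimension at most $2H/5$. Adding the polynomials in $\nu$ of degree at most two gives a space $\mathcal W'$ of dimension at most $H/2$, for large $m$.

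Put $\omega=2\pi m/\varrho$ and $e_\theta=(e^{\mathrm i\omega\nu^T\theta})_\nu$. Since $m\nu\in\mathbb Z^d$, we have $\mathbb E\,e_\theta e_\theta^*=I$. Hence
$$\mathbb E\operatorname{dist}(e_\theta,\mathcal W'+\mathrm i\mathcal W')^2\ge H/2.$$
For $|a|\le\bar b$, Taylor's formula reads
$$e^{\mathrm i\omega a}=(\text{quadratic in }a)+\frac{(\mathrm i\omega)^3}2\int_{-\bar b}^{\bar b}(a-b)_+^2e^{\mathrm i\omega b}\,db.$$
Taking $a=\nu^T\theta$ bounds the preceding distance by $\omega^3\bar b\,\mathbb E_b\operatorname{dist}(\psi,\mathcal W')$. Thus $\mathbb E\operatorname{dist}(\psi,\mathcal W')^2\ge cHm^{-6}$.

In (20), the remainder $O(m^{-12})$ is negligible compared with $\lambda^2m^{-3}=m^{-11}$. Therefore
$$\mathbb E\operatorname{dist}(z(t),\mathcal W)^2\ge cHm^{-22}\qquad(4\le t\le5). \tag{21}$$

*Step 4: the last layer needs exponentially many clusters.* Partition the last layer into at most $e^{H/10}$ cells. Let cell $S$ contain a fraction $\pi_S$ of the layer and have mean label $\bar\sigma_S$. Jensen's inequality gives
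$$\pi_Se^{|\bar\sigma_S|^2}\le\mathbb E_\sigma e^{\bar\sigma_S^T\sigma}\le e^{|\bar\sigma_S|^2/2}.$$
This is the level-one inequality $|\bar\sigma_S|^2\le2\log(1/\pi_S)$.

The matrix $Q=\sum_S\pi_S\bar\sigma_S\bar\sigma_S^T$ therefore satisfies $\operatorname{tr}Q\le H/5$, as well as $0\preceq Q\preceq I$. Its eigenvectors with eigenvalues above $1/2$ span a space $\mathcal W$ of dimension at most $2H/5$. By (19), the mean squared deviation of the last-layer states from their cell means is
$$\frac{z^T(I-Q)z}{4H^2}\ge\frac{\operatorname{dist}(z,\mathcal W)^2}{8H^2}.$$
By (21), its expectation is at least $cm^{-d-22}$ for each $t\in[4,5]$.

*Step 5: the factor $\log N$.* Fix an integer $\Lambda>(2c_2/c_1)^2$. Take $J$ disjoint copies of the network. Copy $j$ has layer size $n_j=dH2^H\Lambda^{2j}$ and input gain $\beta_j=(Jn_j)^{-1/2}$. Then $|B|=1$. By positive homogeneity, the states of copy $j$ are $\beta_j$ times those of (17).

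Consider a clustering with $r\le Je^{H/20}$, and restrict it to the union of the last layers. The sum of squared deviations from the restricted cell means is a lower bound for $|(I-P)x|^2$.

Let $\bar\beta_S$ be the average of $\beta_j$ over the nodes of a restricted cell $S$. Say that $S$ *belongs to* copy $j$ if
$$\frac{c_1}{2c_2}\le\frac{\bar\beta_S}{\beta_j}\le\frac{2c_2}{c_1}.$$
Each cell belongs to at most one copy. Hence, if $r_j$ cells belong to copy $j$, at least half of the copies satisfy $r_j+1\le e^{H/10}$.

For $t\in[4,5]$, (18) places the mean state on $S$ in $[-c_2\bar\beta_S,-c_1\bar\beta_S]$. If $S$ does not belong to copy $j$, a node of that copy in $S$ deviates from this mean by at least $c_1\beta_j/2$. This is at least $c_1/(2c_2)$ times the magnitude of its state.

The squared error of copy $j$ is thus at least $(c_1/2c_2)^2$ times the error obtained by assigning all such nodes the value zero. That approximation is constant on the cells of an input-independent partition with at most $r_j+1$ cells. By Step 4 and $n_j\beta_j^2=1/J$, at least half of the copies each contribute an expected squared error of at least $cm^{-d-22}/J$.

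Summing over copies and integrating over $[4,5]$, we find a nonzero input with
$$\|(I-P)x\|_2^2\ge c_3m^{-d-22}\|u\|_2^2.$$

Let $m$ be the largest integer with $c_3m^{-d-22}>\epsilon^2$. Then $H$ is of order $\epsilon^{-2d/(d+22)}=o(\epsilon^{-2})$. Set $J=\lfloor\log N/(3\log\Lambda)\rfloor$. For small $\epsilon$ and $N\ge\exp(\epsilon^{-2})$, the copies use at most $6dH2^HN^{2/3}\le N$ nodes. Add isolated nodes with $a_i=1$ and no input to reach $N$. By the choice of $d$, we have $Je^{H/20}\ge\exp(\epsilon^{-2+\gamma})\log N$ for small $\epsilon$. ∎

### E. Proof of Theorem 3

Call a matrix a *grounded Laplacian* if it is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Every such matrix $G$ satisfies $\Phi(x)^TGx\ge0$.

Let $G=M-I$. The matrix $(I+\tau G)^{-1}$ is nonnegative with row sums at most $1$. Hence $\tilde M-I$ is a grounded Laplacian, and $\|\tilde M\|\le1+1/\tau$. This proves the structural claim. Stability follows from Lemma 1.

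For a continuous monotone map $\mathcal T$, put $\mathcal T_\tau=\mathcal T\circ(I+\tau\mathcal T)^{-1}$. Then $G_\tau=\tilde M-I$ and $\phi_\tau\in\mathcal S_{1/\tau}$. Writing $y=y'+\tau\mathcal T(y')$ gives
$$(x-y)^T(\mathcal T(x)-\mathcal T_\tau(y))\ge-\tau\,\mathcal T(y')^T(\mathcal T(x)-\mathcal T(y'))\ge-\tfrac\tau4|\mathcal T(x)|^2. \tag{22}$$

The vector $Gx+\Phi(x)$ is the gradient of a nonnegative convex function vanishing at zero. Multiplying (1) by this vector and integrating gives $\|Gx+\Phi(x)\|_2\le\|u\|_2$. Therefore
$$\|Gx\|_2^2+\|\Phi(x)\|_2^2\le\|u\|_2^2.$$
Let $x_\tau$ solve (1) with $(\tilde M,\phi_\tau)$. Applying (22) to $G$ and to $\Phi$ in the energy balance for $x-x_\tau$ gives $\|x-x_\tau\|_2\le\frac12\sqrt\tau\|u\|_2$.

Apply Theorem 1 to $\tilde M$, with $\kappa=1+1/\tau\le5\epsilon^{-2}$ and accuracy $\epsilon/2$. This gives the stated bound on $r$. The reduced solution $\hat x_\tau$ with nonlinearity $\phi_\tau$ satisfies $\|x_\tau-\hat x_\tau\|_2\le\frac\epsilon2\|u\|_2$.

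Finally, let $\hat x$ be the reduced solution with $(\tilde M,\phi)$. Multiplying its equation by $\Phi(\hat x)=P\Phi(\hat x)$ gives $\|\Phi(\hat x)\|_2\le\|u\|_2$. Then (22) gives $\|\hat x-\hat x_\tau\|_2\le\frac12\sqrt\tau\|u\|_2$. The three errors sum to at most $\epsilon\|u\|_2$. ∎

### F. Proof of Theorem 4

Write $P$ for $P\otimes I_n$. The map $F(x)=\operatorname{col}(f(x_i))+(L\otimes D)x$ is strongly monotone with constant $1$ and is $2\kappa$-Lipschitz. Contraction follows as in Lemma 1, and (6) gives
$$\|x-\hat x\|_2\le2\kappa\|(I-P)x\|_2.$$

Put $T=\log(4\kappa/\epsilon)$. Let $\mathcal X_T$ consist of the states reached at time $T$ with any $f\in\mathcal F_\kappa$ and input energy at most $1$. The class $\mathcal F_\kappa$ is scale invariant. Define $v$ and the levels as before, with $b_i=\|B_i\|_F$. Use the notation of Appendix A, now with $Y_i=\sum_kg_kf^k(x_i^k)$ and $\int_0^T\bar u^2\le1$.

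By (7), $\sum_jw_{ij}\frac12(1+v_j/v_i)\le2\kappa$. Integrating (11) and using (14) gives
$$Z_\ell(t)\le\int_0^t\Big[W_\ell+\kappa Z_\ell+2\kappa\sum_{\ell'}c_{\ell-\ell'}Z_{\ell'}+|U|\Big]ds.$$
Add an index with zero state to $V_\ell$. By (G3), each coordinate of $\pm Y_i$ can be compared with $\kappa\sum_{k,a}g_{ka}x^k_{ia}$, where the $g_{ka}$ are independent standard Gaussians. Summing over coordinates and signs gives
$$\mathbb EW_\ell\le2n^2\kappa e^\eta\,\mathbb EZ_\ell.$$
Grönwall's inequality then yields $\max_\ell\mathbb EZ_\ell(T)\le\sqrt Te^{Cn^2\kappa^2T}$.

Apply Lemma 3 to the set of coordinate vectors $(\xi_{ia})_{i=1}^N$, where $\xi\in\mathcal X_T$ and $1\le a\le n$. Grouping the terms of (9) by coordinate shows that we may take $\Omega=Cn\sqrt{\kappa T}\,e^{Cn^2\kappa^2T}$. With $\delta=e^{-T}/\sqrt{nT}$, we obtain the stated bound on $r$, and $|(I-P)\xi|\le e^{-T}/\sqrt T$ on $\mathcal X_T$.

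Extend signals by zero to negative times, and compare $x(t)$ with the solution restarted from zero at time $t-T$. Contraction and scale invariance give
$$|(I-P)x(t)|\le e^{-T}|x(t-T)|+\frac{e^{-T}}{\sqrt T}\Big(\int_{t-T}^t|u|^2ds\Big)^{1/2}.$$
Since $\|x\|_2\le\|u\|_2$, it follows that $\|(I-P)x\|_2\le2e^{-T}\|u\|_2$. This proves (4). ∎

## References

[1] Y. Dou, X. Cheng, and J. M. A. Scherpen, "Stability-preserving model reduction of networked Lur'e systems," arXiv:2407.02202, 2024.

[2] X. Cheng and J. M. A. Scherpen, "Model reduction methods for complex network systems," *Annu. Rev. Control Robot. Auton. Syst.*, 2021.

[3] T. Ishizaki, K. Kashima, J. Imura, and K. Aihara, "Model reduction and clusterization of large-scale bidirectional networks," *IEEE Trans. Autom. Control*, 2014.

[4] N. Monshizadeh, H. L. Trentelman, and M. K. Camlibel, "Projection-based model reduction of multi-agent systems using graph partitions," *IEEE Trans. Control Netw. Syst.*, 2014.

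[5] X. Cheng, L. Yu, D. Ren, and J. M. A. Scherpen, "Reduced order modeling of diffusively coupled network systems: An optimal edge weighting approach," *IEEE Trans. Autom. Control*, 2023.

[6] N. Leiter and D. Zelazo, "Interface-preserving $H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[7] B. Besselink, N. van de Wouw, and H. Nijmeijer, "An error bound for model reduction of Lur'e-type systems," *IEEE Conf. Decision and Control*, 2009.

[8] X. Cheng, J. M. A. Scherpen, and F. Zhang, "Model reduction of synchronized homogeneous Lur'e networks with incrementally sector-bounded nonlinearities," *Eur. J. Control*, 2019.

[9] P. Benner, S. Grundel, and P. Mlinarić, "Clustering-based model order reduction for nonlinear network systems," arXiv:2003.06952, 2020.

[10] I. Horváth and D. Keliger, "Accuracy criterion for mean field approximations of Markov processes on hypergraphs," arXiv:2201.02041, 2022.

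[11] N. Masuda and B. M. Eldo, "Spectral dimension reduction of dynamical systems on graphons," arXiv:2611.23238, 2026.

[12] R. Levie, "A graphon-signal analysis of graph neural networks," arXiv:2305.15987, 2023.

[13] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[14] D. Conlon and J. Fox, "Bounds for graph regularity and removal lemmas," *Geom. Funct. Anal.*, 2012.

[15] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," arXiv:1712.06541, 2017.

[16] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. Comput.*, 1994.

[17] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[18] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, 1996.

[19] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

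[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
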